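\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\PM}{\textup{P}}
\newcommand{\LB}{\textup{LB}}
\newcommand{\UB}{\textup{UB}}
\newcommand{\GP}{\textup{G}}
\newcommand{\F}{\mathcal{F}_{ij}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\Model}[1]{\par\medskip\noindent\textbf{#1}}

\title{A Short Proof of Pairwise-Idealness for\\ Rectangle Packing Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short analytic proof that the refined unary formulation for rectangle
packing is pairwise-ideal. Fravel and Hildebrand obtained this result, in response
to a conjecture of Huchette, Dey, and Vielma, by numerically solving a nonconvex
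mixed-binary program. Our proof rests on one observation: the six constraints in
each direction can be arranged in a cycle so that every slack is at most the sum of
its two neighbors. The same observation covers the standard unary and multilinear
binary formulations.
\end{abstract}

\noindent\textbf{Keywords:} Ideal Formulation, Rectangle Packing, Disjunctive
Programming.

\section{Introduction}
A discrete decision problem can usually be written as a Mixed-Binary Linear Program
(MBLP) in many ways. The strongest of these are the ideal formulations, whose
continuous relaxations already satisfy the binary restrictions at every extreme
point. Idealness can be awkward to verify even for a small model, because the
extreme points move with the input data.

Rectangle packing is an example. Here, axis-parallel rectangles must be placed in a
region without overlap, possibly with a \emph{clearance} of free space along some of
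their sides. The refined unary formulation for two rectangles has only eight
variables, yet the proofs of its idealness that we know of require a computer. This
paper gives one that can be checked by hand.

\subsection{Literature}
Huchette, Dey, and Vielma~\cite{HDV} study the floor layout problem, in which the
side lengths are variables. They prove that the standard unary formulation is ideal
for two objects, introduce the refined unary formulation, and conjecture that it is
ideal too.

The closest work to ours is that of Fravel and Hildebrand~\cite{FH24}, whose models
and notation we use. They adapt both formulations to fixed rectangles with
clearances, add a multilinear binary formulation, and give computer-aided idealness
proofs for all three. These computations are in floating-point arithmetic and
require hypothesis~\eqref{eq:fit} below to hold with a margin of one tenth of the
region's size. For the standard unary formulation, they also give a case analysis
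based on~\cite{HDV}. In the 2026 version of their paper~\cite{FH26}, the proof for
the refined formulation is still computational, and they report that no analytic
proof is known.

Balas~\cite{Balas}, Jeroslow~\cite{Jeroslow}, and Blair~\cite{Blair} examine unions
of polyhedra that differ only in their right-hand sides, and
Vielma~\cite[Section~5.1]{Vielma} generalizes Blair's criterion for idealness. The
idea of following one basis while the right-hand side varies comes from this line of
work. Qu and Lee~\cite[Theorem~6]{QuLee} show that optimal big-$M$ lifting gives an
ideal formulation for a union of polygons. Their theorem offers another route to our
results, in which one would verify that the coefficients are optimal and then join
the two directions. Our proof invokes none of these theorems.

\subsection{Disjunctive Model with Clearances}
In each direction $s\in\{x,y\}$, the region has length $W_s$, and object $k$ has
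length $w_{ks}\ge0$, clearances $\sigma_{ks}^-,\sigma_{ks}^+\ge0$, and a variable
center $c_{ks}$. The bounds on the centers and the \emph{precedence margins} satisfy
\[
\LB_{ks}=\tfrac12w_{ks}+\sigma_{ks}^-,\qquad
\UB_{ks}=W_s-\tfrac12w_{ks}-\sigma_{ks}^+,\qquad
\PM_{kls}\ge\tfrac12w_{ks}+\tfrac12w_{ls}+\max\{\sigma_{ks}^+,\sigma_{ls}^-\}.
\]
Equality in the last relation is the usual case, but larger margins are allowed, as
in~\cite{FH24}. For two objects $i$ and $j$, let
$\F=\{(i,j,x),(j,i,x),(i,j,y),(j,i,y)\}$. A packing has
$\LB_{ks}\le c_{ks}\le\UB_{ks}$ for all $k$ and $s$, and each pair of objects
satisfies $c_{ks}+\PM_{kls}\le c_{ls}$ for some $(k,l,s)\in\F$.

We use only one property of these parameters:
\begin{equation}\label{eq:data}
\PM_{kls}+\LB_{ks}-\LB_{ls}\ge0
\quad\text{and}\quad
\PM_{kls}+\UB_{ks}-\UB_{ls}\ge0
\qquad\forall\,(k,l,s)\in\F.
\end{equation}
It holds in every instance, since the two left sides are at least
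$w_{ks}+\sigma_{ks}^-$ and $w_{ls}+\sigma_{ls}^+$, respectively.

\subsection{Contributions}
An MBLP is \emph{ideal} if its binary variables take values in $\{0,1\}$ at each
extreme point of its continuous relaxation. A packing formulation is
\emph{pairwise-ideal} if its two-object version is ideal. Our hypothesis is that the
two objects fit in either order along either direction:
\begin{equation}\label{eq:fit}
\GP_{kls}:=\UB_{ls}-\LB_{ks}-\PM_{kls}\ \ge\ 0\qquad\forall\,(k,l,s)\in\F.
\end{equation}
Under this hypothesis, we give:
\begin{itemize}
\item An analytic proof that the refined unary formulation is pairwise-ideal, which
is the main theorem of~\cite{FH24} (Theorem~2 there).
\item Proofs, in a few more lines, of the same statement for the standard unary and
multilinear binary formulations (Theorems~1 and~4 there).
\end{itemize}
The statements in~\cite{FH24} assume that \eqref{eq:fit} is strict, and Theorem~2
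of~\cite{FH26} assumes that \eqref{eq:data} is strict. Our proofs apply to all real
parameters satisfying \eqref{eq:data} and~\eqref{eq:fit}, so they cover both
versions.

\subsection{Outline}
Section~\ref{sec:embeddings} states the formulations and the theorems.
Section~\ref{sec:criterion} gives a criterion for idealness, and
Section~\ref{sec:proofs} applies it. Section~\ref{sec:conclusions} concludes. The
appendix shows that \eqref{eq:data} cannot be omitted if the parameters are treated
as arbitrary numbers.

\section{MBLP Embeddings}\label{sec:embeddings}
From now on there are two objects, $i$ and $j$, and $\bc\in\mathbb{R}^4$ collects
their centers. Each constraint indexed by $k,l,s$ is imposed for all $(k,l,s)\in\F$.

\subsection{Unary Embeddings}
The unary models of \cite{HDV,FH24} have one indicator for each term of the
disjunction.

\Model{The Standard Unary Formulation (SU)}
\begin{gather}
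c_{ls}\ \ge\ \LB_{ls}+(\LB_{ks}+\PM_{kls}-\LB_{ls})\delta_{kls}
  \tag{SU.a}\label{SU:a}\\
c_{ks}\ \le\ \UB_{ks}+(\UB_{ls}-\PM_{kls}-\UB_{ks})\delta_{kls}
  \tag{SU.b}\label{SU:b}\\
c_{ks}-c_{ls}\ \le\ \UB_{ks}-\LB_{ls}+(\LB_{ls}-\PM_{kls}-\UB_{ks})\delta_{kls}
  \tag{SU.c}\label{SU:c}\\
\delta_{ijx}+\delta_{jix}+\delta_{ijy}+\delta_{jiy}\ =\ 1
  \tag{SU.d}\label{SU:d}\\
\delta_{kls}\in\{0,1\}.\tag{SU.e}
\end{gather}

\begin{theorem}\label{thm:SU}
If \eqref{eq:fit} holds, then \textup{SU} is pairwise-ideal.
\end{theorem}

The refined model lets an indicator be active in both directions at once. When
neither indicator of a direction is active, it keeps the two centers within their
precedence margins in that direction.

\Model{The Refined Unary Formulation (RU)}
\begin{gather}
c_{ls}\ \ge\ \LB_{ls}+(\LB_{ks}+\PM_{kls}-\LB_{ls})\delta_{kls}
  \tag{RU.a}\label{RU:a}\\
c_{ks}\ \le\ \UB_{ks}+(\UB_{ls}-\PM_{kls}-\UB_{ks})\delta_{kls}
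  \tag{RU.b}\label{RU:b}\\
c_{ks}-c_{ls}\ \le\ \PM_{lks}-(\PM_{lks}+\PM_{kls})\delta_{kls}
   +(\UB_{ks}-\PM_{lks}-\LB_{ls})\delta_{lks}
  \tag{RU.c}\label{RU:c}\\
\delta_{ijs}+\delta_{jis}\ \le\ 1\qquad\forall\,s\in\{x,y\}
  \tag{RU.d}\label{RU:d}\\
\delta_{ijx}+\delta_{jix}+\delta_{ijy}+\delta_{jiy}\ \ge\ 1
  \tag{RU.e}\label{RU:e}\\
\delta_{kls}\in\{0,1\}.\tag{RU.f}
\end{gather}

\begin{theorem}[Main theorem]\label{thm:RU}
If \eqref{eq:fit} holds, then \textup{RU} is pairwise-ideal.
\end{theorem}

We prove Theorem~\ref{thm:RU} in Section~\ref{sec:RU} and Theorem~\ref{thm:SU} in
Section~\ref{sec:SU}.

\subsection{A Binary Embedding}
The multilinear model of \cite[Section~2.2]{FH24} encodes the four terms by two
binary variables $\delta_{ij},\delta_{ji}$, with a continuous variable $\Delta$
standing for their product. Write
\[
h_{ijx}=\delta_{ij}+\delta_{ji}-\Delta,\quad
h_{ijy}=1-\delta_{ij}+\Delta,\quad
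h_{jix}=1-\Delta,\quad
h_{jiy}=1-\delta_{ji}+\Delta.
\]

\Model{The Simple Binary Multilinear Formulation (SB-M)}
\begin{gather}
c_{ls}\ \ge\ \LB_{ks}+\PM_{kls}-(\LB_{ks}+\PM_{kls}-\LB_{ls})h_{kls}
  \tag{SB-M.a}\label{SB:a}\\
c_{ks}\ \le\ \UB_{ls}-\PM_{kls}-(\UB_{ls}-\PM_{kls}-\UB_{ks})h_{kls}
  \tag{SB-M.b}\\
c_{ls}-c_{ks}\ \ge\ \PM_{kls}+(\LB_{ls}-\PM_{kls}-\UB_{ks})h_{kls}
  \tag{SB-M.c}\label{SB:c}\\
\Delta\ge\delta_{ij}+\delta_{ji}-1,\qquad \Delta\le\delta_{ij},\qquad
\Delta\ge0,\qquad \Delta\le\delta_{ji}
  \tag{SB-M.d}\label{SB:d}\\
\delta_{ij},\delta_{ji}\in\{0,1\}.\tag{SB-M.e}
\end{gather}

\begin{theorem}\label{thm:SB}
If \eqref{eq:fit} holds, then \textup{SB-M} is pairwise-ideal.
\end{theorem}

We prove Theorem~\ref{thm:SB} in Section~\ref{sec:SB}.

\section{The Cycle of Slacks: A Criterion for Idealness}\label{sec:criterion}
Let $R$ be the continuous relaxation of SU or RU, and let $D\subseteq\mathbb{R}^4$ be
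the polytope defined by those of its constraints that involve only $\bd$. Fix a
direction $s$ and omit it from the subscripts. Let $A_{kl}$, $B_{kl}$, and $C_{kl}$
be the slacks of constraints (a), (b), and (c), so that these constraints read
$A_{kl},B_{kl},C_{kl}\ge0$. The slacks are affine functions of $(\bc,\bd)$, defined
at infeasible points as well. Number them modulo~$6$ as in Figure~\ref{fig:hex}:
\[
\begin{array}{c|cccccc}
 & r_0 & r_1 & r_2 & r_3 & r_4 & r_5\\\hline
\text{slack} & A_{ij} & C_{ij} & B_{ij} & B_{ji} & C_{ji} & A_{ji}\\
\text{$\bc$-part} & c_j & c_j-c_i & -c_i & -c_j & c_i-c_j & c_i
\end{array}
\]
Consecutive $\bc$-parts are linearly independent, opposite ones are dependent, and
each is the sum of its two neighbors.

\begin{figure}[ht]\centering
\begin{tikzpicture}[scale=0.9]
\filldraw[fill=blue!10,thick]
  (0,0) -- node[below]{$r_0$} (1.4,0)
        -- node[below right]{$r_1$} (3,1.6)
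        -- node[right]{$r_2$} (3,3)
        -- node[above]{$r_3$} (1.6,3)
        -- node[above left]{$r_4$} (0,1.4)
        -- node[left]{$r_5$} (0,0);
\draw[->] (-1,-0.8) -- (4,-0.8) node[right]{$c_i$};
\draw[->] (-1,-0.8) -- (-1,3.4) node[above]{$c_j$};
\end{tikzpicture}
\caption{The feasible centers in one direction for a fixed $\bd$. Each side is
labeled by the slack that vanishes on it. Some sides may shrink to points.}
\label{fig:hex}
\end{figure}

\begin{proposition}\label{prop:cycle}
Suppose that, in both directions and for every $t$,
\begin{equation}\label{eq:cycle}
r_t\ \le\ r_{t-1}+r_{t+1}\qquad\text{on }\mathbb{R}^4\times D.
\end{equation}
If $(\hat\bc,\hat\bd)$ is an extreme point of $R$, then $\hat\bd$ is an extreme
point of $D$.
\end{proposition}

\begin{proof}
In each direction, $(\hat c_i,\hat c_j)$ is an extreme point of the polygon obtained
by fixing all other variables, so two slacks with independent $\bc$-parts vanish.
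They are not opposite. Hence they are either consecutive or of the form
$r_{t-1},r_{t+1}$, and in the latter case \eqref{eq:cycle} forces $r_t=0$. Either
way, two consecutive slacks vanish at $(\hat\bc,\hat\bd)$.

Choose such a pair $r_t,r_{t+1}$ in each direction. Solving $r_t=r_{t+1}=0$ for the
centers gives an affine map $\bd\mapsto\bc(\bd)$ with $\bc(\hat\bd)=\hat\bc$. For
every $\bd\in D$, applying \eqref{eq:cycle} at $(\bc(\bd),\bd)$ gives
\[
0=r_{t+1}\le r_{t+2}\le r_{t+3}
\qquad\text{and}\qquad
0=r_t\le r_{t-1}\le r_{t-2}.
\]
These are all six slacks, so $(\bc(\bd),\bd)\in R$. If $\hat\bd$ were the midpoint
of two distinct points of $D$, then $(\hat\bc,\hat\bd)$ would therefore be the
midpoint of two distinct points of $R$.
\end{proof}

\section{Analytic Proofs}\label{sec:proofs}

\subsection{RU is Pairwise-Ideal}\label{sec:RU}

\begin{lemma}\label{lem:identities}
Fix a direction, let $\{k,l\}=\{i,j\}$, and put $z=1-\delta_{kl}-\delta_{lk}$. The
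slacks of \textup{RU} satisfy
\begin{align*}
A_{kl}+B_{kl}-C_{kl}&=\GP_{kl}\,\delta_{kl}+\GP_{lk}\,z,\\
A_{lk}+C_{kl}-A_{kl}&=\GP_{lk}\,\delta_{lk}+(\PM_{lk}+\LB_l-\LB_k)\,z,\\
B_{lk}+C_{kl}-B_{kl}&=\GP_{lk}\,\delta_{lk}+(\PM_{lk}+\UB_l-\UB_k)\,z.
\end{align*}
\end{lemma}

\begin{proof}
The $\bc$-parts cancel, so both sides are affine functions of
$(\delta_{kl},\delta_{lk})$. They agree at $(0,0)$, $(1,0)$, and $(0,1)$, as one
reads off from the values of the slacks at $\bc=\mathbf{0}$:
\[
\begin{array}[b]{c|ccccc}
(\delta_{kl},\delta_{lk}) & A_{kl} & A_{lk} & B_{kl} & B_{lk} & C_{kl}\\\hline
(0,0) & -\LB_l & -\LB_k & \UB_k & \UB_l & \PM_{lk}\\
(1,0) & -\LB_k-\PM_{kl} & -\LB_k & \UB_l-\PM_{kl} & \UB_l & -\PM_{kl}\\
(0,1) & -\LB_l & -\LB_l-\PM_{lk} & \UB_k & \UB_k-\PM_{lk} & \UB_k-\LB_l
\end{array}\qedhere
\]
\end{proof}

Fravel and Hildebrand~\cite[Appendix~C]{FH24} form the same three combinations and
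set $z=0$ in order to exhibit dependent sets of tight constraints. What we use is
that the combinations are nonnegative on all of $D$.

\begin{proof}[Proof of Theorem~\ref{thm:RU}]
Here $D$ is defined by $\bd\ge\mathbf{0}$, \eqref{RU:d}, and \eqref{RU:e}. As $(k,l)$
takes its two values, the left sides in Lemma~\ref{lem:identities} are the six
expressions $r_{t-1}+r_{t+1}-r_t$. The right sides are nonnegative on $D$ by
\eqref{eq:data} and~\eqref{eq:fit}. By Proposition~\ref{prop:cycle}, it remains to
see that every extreme point of $D$ is binary.

If \eqref{RU:e} is tight at such a point, then the point is extreme in the simplex
$\{\bd\ge\mathbf{0}:\sum\delta_{kls}=1\}\subseteq D$. If not, then it is extreme in
the product of two triangles defined by $\bd\ge\mathbf{0}$ and \eqref{RU:d}. Both
polytopes have only binary extreme points.
\end{proof}

\subsection{SU is Pairwise-Ideal}\label{sec:SU}

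\begin{proof}[Proof of Theorem~\ref{thm:SU}]
Now $D$ is the simplex above. Passing from RU to SU leaves $A_{kl}$ and $B_{kl}$
unchanged and adds $\GP_{lk}z$ to $C_{kl}$. In Lemma~\ref{lem:identities}, the first
right side becomes $\GP_{kl}\delta_{kl}$ and the other two gain $\GP_{lk}z$. All
three remain nonnegative on $D$, so Proposition~\ref{prop:cycle} shows that $\bd$ is
a unit vector at every extreme point of $R$.
\end{proof}

\subsection{SB-M is Pairwise-Ideal}\label{sec:SB}

\begin{proof}[Proof of Theorem~\ref{thm:SB}]
As noted in~\cite{FH24}, the substitution $\delta_{kls}=1-h_{kls}$ turns
\eqref{SU:a}--\eqref{SU:c} into \eqref{SB:a}--\eqref{SB:c}. Explicitly, it is
\[
(\delta_{ijx},\ \delta_{ijy},\ \delta_{jix},\ \delta_{jiy})
=(1-\delta_{ij}-\delta_{ji}+\Delta,\ \ \delta_{ij}-\Delta,\ \ \Delta,\ \
\delta_{ji}-\Delta).
\]
This is an affine bijection from $\mathbb{R}^3$ onto the hyperplane \eqref{SU:d},
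under which \eqref{SB:d} says that every $\delta_{kls}$ is nonnegative. It follows
that $\delta_{ij}=\delta_{ijy}+\delta_{jix}$ and
$\delta_{ji}=\delta_{jiy}+\delta_{jix}$ automatically lie in $[0,1]$. The
relaxations of SB-M and SU are thus affinely isomorphic. By Theorem~\ref{thm:SU},
$\delta_{ij}$ and $\delta_{ji}$ are binary at every extreme point.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The three idealness theorems of~\cite{FH24} all follow from
inequality~\eqref{eq:cycle}. It makes each corner of the polygon of centers an affine
function of the indicators, so extreme points can occur only over extreme points of
the indicator polytope. Like~\cite{FH24}, we have treated rectangles of fixed size.
With the variable side lengths of~\cite{HDV}, each direction has four continuous
variables, and our planar argument does not apply as written.

\appendix
\section{Parameters That Do Not Come from Rectangles}
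This example is not needed for the proofs. It shows that Theorem~\ref{thm:RU} can
fail for numbers that violate \eqref{eq:data}, and so describe no packing instance,
even when \eqref{eq:fit} is strict. In both directions, take $\LB_i=0$, $\LB_j=2$,
$\UB_i=\UB_j=4$, and $\PM_{ij}=\PM_{ji}=1$. Then $\GP_{ij}=3$ and $\GP_{ji}=1$, but
$\PM_{ij}+\LB_i-\LB_j=-1$. The point
\[
(c_{ix},c_{jx},\delta_{ijx},\delta_{jix})=\bigl(0,\tfrac74,\tfrac14,0\bigr),
\qquad
(c_{iy},c_{jy},\delta_{ijy},\delta_{jiy})=(0,1,1,0)
\]
lies in the relaxation of RU. In both directions it satisfies
$\delta_{ji}=A_{ij}=A_{ji}=0$, which gives $c_i=0$ and $c_j=2-\delta_{ij}$. In
direction $x$ it also satisfies $C_{ji}=0$, which reads
$2-\delta_{ijx}=1+3\delta_{ijx}$. In direction $y$, constraint \eqref{RU:d} is tight.
These tight constraints determine the point, so it is a fractional extreme point.

\end{document}
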